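\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Mz}{\mathcal M_{\mathbf 0}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}

\title{The Cost of Balance in Matrix Factorization:\\
Superpolynomial Slowdown on Typical Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In simple matrix factorization, balancing the two factors makes every saddle uniformly strict. We ask whether such a landscape makes gradient flow fast, at least on typical data. We study the least squares loss in which diagonal residuals receive a small weight $\mu$, as in factor analysis. Its balanced saddles are again uniformly strict. Nevertheless, for a well conditioned Gaussian $n\times n$ target, a Gaussian initial point of width at least $3n$, and $\mu\ge 1/n$, gradient flow with the standard balancing penalty keeps a constant relative error for time $\exp(\mu^{-c})$, with high probability. Without the penalty, the flow from the same point converges on the time scale $1/\mu$. On the balanced manifold itself we prove a smoothed lower bound. Take any suitably normalized covariance matrix whose off-diagonal part has a constant fraction of negative eigenvalues, and perturb it slightly. For polynomially small $\mu$, gradient flow from the spectral initialization then needs time $\exp(\Omega(\sqrt n\log n))$. Both results follow from an approximate conservation law: under balanced dynamics the number of negative eigenvalues of the fit can fall only logarithmically in time. When only the trace is down-weighted, the separation also holds for gradient descent.
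\end{abstract}

\section{Introduction}\label{sec:intro}

A factor model writes a covariance matrix as a product of factors plus a diagonal term. Fitting it by least squares gives a matrix factorization problem in which diagonal residuals count for less than the others \cite{harman}. Problems of this kind are non-convex, and the success of gradient methods on them is usually explained through their landscape.

This line of argument goes back to Baldi and Hornik \cite{baldi}, who showed that a linear network with one hidden layer has no spurious local minima. Similar results now hold for many low-rank problems \cite{ge,zhu}. If every saddle is strict, randomly initialized gradient descent avoids saddles almost surely \cite{lee}. If the negative curvature is quantitatively bounded, a perturbed method escapes them in polynomial time \cite{jin}.

For a product $WS$, such bounds depend on balance. Valavi, Liu and Ramadge \cite{valavi} showed that the negative curvature of $\frac12\|X-WS\|_F^2$ at a saddle can be driven to zero along its $\mathrm{GL}_k$ orbit. They also showed that a uniform bound is restored on the balanced manifold $\Mz=\{W^TW=SS^T\}$, which gradient flow preserves \cite{arora18,du18}. Balance is commonly imposed by the initialization or by the penalty $\frac18\|W^TW-SS^T\|_F^2$ \cite{tu,ge,zhu}. It has also been proposed as a way to accelerate low-rank adaptation \cite{castin}.

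A good landscape does not by itself bound the running time of the unperturbed method. Du et al.\ \cite{du17} built a function from quadratic pieces and splines on which gradient descent needs exponential time. Shamir \cite{shamir} proved a bound exponential in the depth of a linear network, and Furman et al.\ \cite{furman} showed that benign landscapes can coexist with worst-case hardness. In contrast, random initialization is provably fast for phase retrieval with random measurements \cite{chen19}, for a random model of dictionary learning \cite{gilboa}, and for simple matrix factorization from a small initial point \cite{ye}. This suggests that, for shallow problems, slow instances are atypical.

Other work compares balanced and imbalanced dynamics. Sufficient imbalance gives a global linear rate \cite{min,zhangpeyre}. When the target is rank deficient and the model is over-parameterized, symmetry or the balancing penalty can reduce the final rate of convergence from linear to sublinear \cite{xiong,chen26}. That slowdown is local, and it is polynomial in the accuracy.

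This paper shows that balance causes a global, superpolynomial slowdown, and that it does so on typical data. We fix the loss with diagonal weight $\mu$ and take the most favorable setting: the target is positive definite and the factors are wide enough to fit it exactly. All saddles on $\Mz$ are uniformly strict (Theorem \ref{thm:land}). Our main result (Theorem \ref{thm:main}) concerns a Gaussian target and a Gaussian initial point. With the balancing penalty, the convergence time is exponential in a power of the condition number $1/\mu$. Without the penalty, it is linear in $1/\mu$. We also prove a smoothed lower bound on $\Mz$ itself, where no penalty is present (Theorem \ref{thm:M0}).

The cause is the same in both cases. The off-diagonal entries are fitted first, which produces an indefinite product. To fit the diagonal, its negative eigenvalues must cross zero. For a typical target only a few can be near zero at once, so they cross in groups. While one group waits at zero, balance contracts the components that the later groups will need. Each wait is therefore a multiple of the total time elapsed. This compounding of escape times is the idea behind the construction in \cite{du17}. We show that it arises without any construction, and we prove it without locating a single saddle.

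\section{Preliminaries}\label{sec:prel}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\ip\cdot\cdot$. For symmetric $M$, $\lambda_i(M)$ is the $i$-th largest eigenvalue, $M_+,M_-\succeq0$ are the positive and negative parts, $|M|=M_++M_-$, and $\hat M=\diag(M,-M)$. A GOE matrix is a symmetric $n\times n$ matrix $\Xi$ with independent entries $\Xi_{ij}\sim N(0,(1+\delta_{ij})/n)$, $i\le j$.

Two standard facts are used repeatedly. The Hoffman--Wielandt inequality states that $\sum_i(\lambda_i(M)-\lambda_i(M'))^2\le\|M-M'\|_F^2$ \cite{bhatia}. Gaussian concentration states that an $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2L^2}$ \cite{davidson}.

\subsection{Weighted Matrix Factorization}

Let $X\in\R^{n\times n}$ be symmetric, $k\ge n$, $W\in\R^{n\times k}$ and $S\in\R^{k\times n}$. Set $E=WS-X$ and $C=W^TW-SS^T$, so that $\Mz=\{C=0\}$. For $0<\mu\le1$ define
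\begin{equation}\label{eq:J}
J(W,S)=\tfrac12\|E-\Pi E\|_F^2+\tfrac\mu2\|\Pi E\|_F^2,
\qquad
F(W,S)=J(W,S)+\tfrac18\|C\|_F^2 .
\end{equation}
In the \emph{diagonal model}, $\Pi E$ is the diagonal part of $E$. In the \emph{isotropic model}, $\Pi E=(\trace E/n)I$. In each case $\Pi$ is an orthogonal projection that does not increase the spectral norm. Statements apply to both models unless one is named. For $\mu=1$, $J$ is the objective of \cite{valavi}. For $\mu<1$ it is the loss of a factor model with a ridge penalty on the diagonal term:
\[
J(W,S)=\min_{D\in\mathrm{range}\,\Pi}\ \tfrac12\|X-WS-D\|_F^2+\tfrac{\mu}{2(1-\mu)}\|D\|_F^2 .
\]

Define the symmetric \emph{effective target} $T$ and the weighted residual $G$ by
\begin{equation}\label{eq:T}
T=X+(1-\mu)\Pi E,\qquad G=WS-T .
\end{equation}
Then $\nabla J=(GS^T,W^TG)$, $\|G\|_F^2\ge2\mu J$, and $\mu\|E\|_F^2\le2J$. The gradient flow of $F$ is
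\begin{equation}\label{eq:flow}
\dot W=-GS^T-\tfrac12WC,\qquad \dot S=-W^TG+\tfrac12CS .
\end{equation}
The gradient flow of $J$ conserves $C$. Hence the two flows coincide on $\Mz$. For gradient descent with step size $\eta$, we place the $j$-th iterate at time $t=j\eta$.

\subsection{Basic Flow Properties}

Following Ye and Du \cite{ye}, let $A=(W+S^T)/2$ and $B=(W-S^T)/2$. Stack them as $Z=\left[\begin{smallmatrix}A\\B\end{smallmatrix}\right]$ and put $Y=ZZ^T$. Then
\begin{equation}\label{eq:AB}
WS=[\,I\ \ I\,]\,Y\,[\,I\ \ {-I}\,]^T=(AA^T-BB^T)+(BA^T-AB^T),
\qquad C=2(A^TB+B^TA).
\end{equation}
So $A$ supplies the positive eigenvalues of the symmetric part of $WS$, and $B$ supplies the negative ones. The next lemma is proved in Appendix \ref{app:aux}. Equation \eqref{eq:lift} is the usual symmetric lifting, as in \cite{tu} and \cite[Lemma 3.1]{chen26}, with a moving target.

\begin{lemma}\label{lem:basic}
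(a) Let $(W,S)$ solve \eqref{eq:flow} with $G=WS-T(t)$, for any continuous symmetric $T(t)$. Then $\|C(t)\|\le\|C(0)\|/(1+t\|C(0)\|)$, and
\begin{equation}\label{eq:lift}
\dot Z=\hat TZ-ZZ^TZ,\qquad \dot Y=\hat TY+Y\hat T-2Y^2 .
\end{equation}

(b) With $T$ as in \eqref{eq:T}, every point satisfies $\|AA^T-T_+\|_F^2\le 2F$.

(c) Suppose $\|X\|,\|E\|,\|C\|\le Kn$, $\eta\le n^{-2}$, and $n$ is large in terms of $K$. Then $\|W\|^2,\|S\|^2\le3Kn$, and a gradient step on $f\in\{J,F\}$ decreases $f$ by at least $\frac\eta2\|\nabla f\|_F^2$.
\end{lemma}

\section{The Landscape of Weighted Matrix Factorization}\label{sec:land}

We first check that the uniform bound of \cite{valavi} has an analogue for \eqref{eq:J}. The argument is of a standard type; compare \cite{zhu}.

\begin{theorem}\label{thm:land}
Let $X\succ0$. The critical points of $F$ are the critical points of $J$ that lie in $\Mz$. At each of them, either $WS=X$, or both $\nabla^2J$ and $\nabla^2F$ have an eigenvalue at most $-\mu\lambda_n(X)$.
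\end{theorem}

\begin{proof}
Suppose the right sides of \eqref{eq:flow} vanish. Multiply the first by $W^T$ on the left and the second by $S^T$ on the right, and subtract. This gives $W^TWC+CSS^T=0$. Taking the inner product with $C$ gives $WC=0$ and $CS=0$. Hence $C^2=0$, so $C=0$ and $\nabla J=0$. The converse is immediate.

Now let $WS\ne X$. Then $G\neq0$. Let $u,v$ be top left and right singular vectors of $G$. Since $\nabla J=0$, we have $W^Tu=0$ and $Sv=0$. So $W$ has rank less than $n\le k$, and $Wz=0$ for some unit vector $z$. Balance gives $S^Tz=0$. The line $(W-tuz^T,\,S+tzv^T)$ stays in $\Mz$ and has product $WS-t^2uv^T$. Along it, $F=J=J(W,S)-t^2\|G\|+O(t^4)$. Its direction has squared norm $2$, so both Hessians have an eigenvalue at most $-\|G\|$.

Finally, $E=G+(\mu^{-1}-1)\Pi G$ gives $\|G\|\ge\mu\|E\|$. Since $WS$ is singular, $\|E\|\ge\lambda_n(X)$.
\end{proof}

Away from $\Mz$, imbalance gives a linear rate. This is known \cite{min,zhangpeyre}. Appendix \ref{app:aux} proves the version that we need.

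\begin{lemma}\label{lem:fast}
Fix $\alpha>0$. Let $\|X\|\le6$, $\mu\ge1/n$, and $\frac{\alpha}{72}I\preceq Y(0)\preceq2\alpha I$. Then the gradient flow of $J$ satisfies $J(t)\le e^{-\alpha\mu t/72}J(0)$. For large $n$, so does gradient descent on $J$ with any $\eta\le n^{-2}$.
\end{lemma}

\section{Persistence of Negative Eigenvalues}\label{sec:persist}

On $\Mz$, gradient flow preserves the sign of $\det(WS)$ \cite{razin}. That obstruction concerns one singular value. We now show that, for suitable targets, a whole family of negative eigenvalues is almost preserved, both on and off $\Mz$.

Let $d$ be a positive integer. Call $X$ \emph{$(d,\eps)$-rigid} if, for every $D\in\mathrm{range}\,\Pi$ with $\|D\|\le2n$, the matrix $X+D$ has at most $d$ eigenvalues in $(-\eps,\eps)$.

\begin{theorem}\label{thm:persist}
Let $\frac12I\preceq X\preceq nI$ be $(d,\eps)$-rigid. Let $0<20g\le\eps\le1$ and $q\ge256d$. Suppose that at the initial point $F\le\min\{g^2d,\ \mu n^2\}$ and $T$ has at least $q$ nonpositive eigenvalues.

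(a) Along the gradient flow of $F$,
\begin{equation}\label{eq:persist}
\|WS-X\|_F^2\ge\frac q{64}
\qquad\text{for all}\quad
0\le t<\Bigl(\frac{\eps}{20g}\Bigr)^{\lfloor q/8d\rfloor}.
\end{equation}

(b) In the isotropic model, with $n$ larger than an absolute constant, \eqref{eq:persist} also holds along gradient descent on $F$ with any $\eta\le n^{-2}$.
\end{theorem}

\begin{proof}
The value of $F$ does not increase. For gradient descent this follows by induction from Lemma \ref{lem:basic}(c), because $F\le\mu n^2$ gives $\|E\|_F\le\sqrt2n$ and $\|C\|_F\le\sqrt8n$. In particular $\|T-X\|\le2n$ at all times. So $T$ always has at most $d$ eigenvalues in $(-\eps,\eps)$.

Step (i). We construct orthonormal vectors $u_i(t)$ and numbers $s_i(t)\ge0$, $1\le i\le n$. Each $s_i$ is either identically zero, or positive and locally Lipschitz. They satisfy
\begin{equation}\label{eq:si}
\|A^Tu_i\|\le2s_i,\qquad
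\tfrac{d}{dt}\log s_i\le u_i^TTu_i\quad\text{for almost every $t$, if } s_i>0 .
\end{equation}

For the flow we track singular values, as in \cite{arora19}. The matrix $AA^T$ is analytic in $t$. By Rellich's theorem \cite{kato} it has an analytic orthonormal eigenbasis $u_i(t)$. Put $s_i=\|A^Tu_i\|$. By \eqref{eq:lift}, $\dot A=TA-A\,Z^TZ$. Thus $A(t)=\Phi(t)A(0)\Psi(t)$ with $\Phi,\Psi$ invertible, and $A$ has constant rank. So each $s_i$ vanishes identically or never. Moreover,
\[
\tfrac{d}{dt}s_i^2=2u_i^T\dot AA^Tu_i=2s_i^2\,u_i^TTu_i-2\|ZA^Tu_i\|^2,
\]
which gives \eqref{eq:si}.

For gradient descent in the isotropic model, let $u_i$ be a fixed eigenbasis of $X$. It also diagonalizes $T$. One step multiplies $A^Tu_i$ by the symmetric matrix $(1+\eta\,u_i^TTu_i)I-\eta Z^TZ$. By Lemma \ref{lem:basic}(c), its eigenvalues lie in $[\frac12,\,1+\eta\,u_i^TTu_i]$. Put $s_i=\|A^Tu_i\|$ at the iterates, and interpolate $\log s_i$ linearly. Between iterates, let $A$ and $T$ keep their most recent values. Then \eqref{eq:si} holds again.

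Step (ii). Let $\mathcal I$ be a set of $p\le2d$ indices with $s_i^2\le g$. Rigidity gives $\sum_{\mathcal I}u_i^T|T|u_i\ge\eps(p-d)_+$. Lemma \ref{lem:basic}(b) and the Cauchy--Schwarz inequality give
\[
\sum_{i\in\mathcal I}u_i^TT_+u_i\le\sum_{i\in\mathcal I}\|A^Tu_i\|^2+\sqrt{2Fp}\le8gd+2gd .
\]
Since $T=2T_+-|T|$, we obtain
\begin{equation}\label{eq:sum}
\sum_{i\in\mathcal I}u_i^TTu_i\le20gd-\eps(p-d)_+ .
\end{equation}

Step (iii). Define the \emph{depth} of $s_i$ as $\max\{0,\log(\sqrt g/s_i)\}$. At each time, sort the depths as $h_1\le\dots\le h_n$.

At time zero, $T_+$ has at least $q$ zero eigenvalues. By Lemma \ref{lem:basic}(b), the $q$ smallest of the $s_i$ satisfy $\sum s_i^4\le2g^2d$. For the flow this is the Hoffman--Wielandt inequality. For gradient descent it follows by comparing diagonal entries in the basis $u_i$. So at most $128d\le q/2$ of these $q$ numbers have $s_i^2>g/8$. Hence the last $\lceil q/2\rceil$ sorted depths are initially at least $1$.

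Let $L=\lfloor q/8d\rfloor$. Split the first $2dL$ of these $\lceil q/2\rceil$ positions into $L$ consecutive blocks of size $2d$. At least $q/4$ positions remain after block $L$. Let $H_j(t)$ be the mean depth in block $j$, and let $\tau_j\in(0,\infty]$ be its first zero. If a block contains an infinite depth it does so forever, and then $\tau_L=\infty$. So assume that all $H_j$ are finite.

For almost every $t$, the derivatives of the sorted depths are those of the corresponding unsorted depths, and a zero depth has zero derivative. Apply \eqref{eq:si} and \eqref{eq:sum} to the members of block $j$ that have positive depth. If $H_{j-1}>0$, sorting shows that these are all $2d$ members. Therefore, almost everywhere,
\[
\dot H_j\ge-10g\quad\text{at all times},\qquad
\dot H_j\ge\tfrac\eps2-10g\quad\text{for } t<\tau_{j-1},\ j\ge2 .
\]
The first inequality gives $\tau_1\ge1/(10g)\ge\eps/(20g)$. Together they give
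\[
\tau_j\ \ge\ \tau_{j-1}+\frac{(\eps/2-10g)\,\tau_{j-1}}{10g}\ =\ \frac{\eps}{20g}\,\tau_{j-1}.
\]
Thus $\tau_L\ge(\eps/20g)^L$.

Step (iv). For $t<\tau_L$, every position after block $L$ has positive depth. So at least $q/4$ of the $u_i$ satisfy $\|A^Tu_i\|^2<g$. By \eqref{eq:AB}, each of them has $u_i^TEu_i\le g-\frac12\le-\frac14$. This proves \eqref{eq:persist}.
\end{proof}

The theorem holds at every width and for every initial point that meets its hypotheses. Randomizing the initial point within that region therefore does not help.

\subsection{Typical Targets Are Rigid}

In the isotropic model, $X$ is $(1,\eps)$-rigid as soon as its eigenvalues are $2\eps$ apart. So spectral separation, which supplies the curvature bound in \cite{valavi}, here supplies the slowdown.

In the diagonal model, it is classical that changing the diagonal of a generic symmetric matrix cannot create a kernel of dimension above $\sqrt{2n}$ \cite{shapiro}. We need quantitative versions of this fact. They are proved in Appendix \ref{app:rigid}.

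\begin{lemma}\label{lem:rigid}
(a) Let $a\ge2$ and $n\ge80$, and let $X_0$ be any symmetric matrix. Let $N$ be symmetric, with independent entries on and above the diagonal that are uniform on $[-n^{-a},n^{-a}]$. With probability at least $1-n^{-n}$, $X_0+N$ is $(d,\eps)$-rigid for $d=\lceil\sqrt{2(a+5)n}\,\rceil$ and $\eps=n^{-a-2}/8$.

(b) Let $\Xi$ be a GOE matrix and $n^{-1/4}\le\eps\le1$. With probability $1-o(1)$, uniformly in $\eps$, the matrix $3I+\Xi$ is $(\lceil3\sqrt\eps\,n\rceil,\eps)$-rigid.
\end{lemma}

\section{Lower Bounds on the Convergence Time}\label{sec:lower}

\subsection{A Smoothed Lower Bound on $\Mz$}

A natural way to start on $\Mz$ is the spectral initialization. One deletes the down-weighted part of the data and takes the balanced SVD factors of $X-\Pi X$. The next result covers this point and a neighborhood of it in $\Mz$.

\begin{theorem}\label{thm:M0}
Let $a\ge2$, $n\ge160$ and $\mu\le n^{-4(a+4)}$. Let $X_0$ be any matrix with $I\preceq X_0\preceq\sqrt n\,I$, and let $q$ be the number of eigenvalues of $X_0-\Pi X_0$ that are at most $-4/n$. Consider either of the following cases.

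(a) The diagonal model, with $X=X_0+N$, where $N$ and $d$ are as in Lemma \ref{lem:rigid}(a).

(b) The isotropic model, with $X=X_0$ and $d=1$, where consecutive eigenvalues of $X_0$ differ by at least $n^{-a}$.

\noindent Suppose $q\ge256d$. Then the following holds, with probability at least $1-n^{-n}$ in case (a). From every point of $\Mz$ with $\|WS-(X-\Pi X)\|_F\le\sqrt\mu$, the gradient flow of $J$ satisfies
\[
\|WS-X\|_F^2\ge q/64\qquad\text{for all}\quad 0\le t<\mu^{-q/(36d)} .
\]
\end{theorem}

\begin{proof}
Let $\eps=n^{-a-2}/8$. In both cases we may assume that $X$ is $(d,\eps)$-rigid. Since $\|X-X_0\|\le1/n$, we have $\frac12I\preceq X\preceq nI$ and $\|\Pi X\|_F\le n+1$.

Write the initial product as $X-\Pi X+R$, with $\|R\|_F\le\sqrt\mu$. Then $E=R-\Pi X$, so $F=J\le\frac\mu2(n+2)^2\le\mu n^2$. Also
\[
T=(X-\Pi X)+\mu\Pi X+(1-\mu)\Pi R
\]
is within $2/n+\mu n+\sqrt\mu\le4/n$ of $X_0-\Pi X_0$. Hence $T$ has at least $q$ nonpositive eigenvalues.

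The flows of $J$ and $F$ agree on $\Mz$, so we apply Theorem \ref{thm:persist} with $g=n\sqrt\mu$. The bound on $\mu$ gives $\eps/(20g)\ge\mu^{-1/4}$, and $q\ge256d$ gives $\lfloor q/8d\rfloor\ge q/(9d)$.
\end{proof}

When $q$ is proportional to $n$, the time is $\exp(\Omega(\sqrt n\log n))$ in case (a) and $\exp(\Omega(n\log n))$ in case (b). This condition holds for the data that factor analysis is meant for. Indeed, let $X_0=UU^T+D$ with $U\in\R^{n\times r}$ and $D$ diagonal, and suppose each row of $U$ has squared norm at least $4/n$. In the diagonal model, restricting $X_0-\Pi X_0$ to the kernel of $U^T$ shows that $q\ge n-r$.

\subsection{Random Targets and Random Initial Points}

We now draw both the target and the initial point at random, and compare the flows of $F$ and $J$.

\begin{theorem}\label{thm:main}
For each $\alpha>0$ there is $\mu_0>0$ with the following property. Let $k\ge3n$ and $1/n\le\mu\le\mu_0$. Let $X=3I+\Xi$, where $\Xi$ is a GOE matrix. Let the entries of $W(0)$ and $S(0)$ be independent $N(0,\alpha/k)$ variables, independent of $\Xi$. With probability $1-o(1)$ as $n\to\infty$, uniformly in $k$ and $\mu$:

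(a) The gradient flow of $F$ satisfies $\|WS-X\|_F^2\ge n/192$ for all $0\le t\le\exp(\mu^{-1/100})$.

(b) The gradient flow of $J$ satisfies $J(t)\le e^{-\alpha\mu t/72}J(0)$ for all $t\ge0$.

(c) In the isotropic model, (a) and (b) also hold for gradient descent with every step size $\eta\le n^{-2}$.
\end{theorem}

Since $\|X\|_F^2=(10+o(1))n$ with high probability, part (a) gives a constant relative error. For $\mu=1/n$, the unpenalized flow reaches error $\delta$ in time $O(n\log(n/\delta))$. The penalized flow needs time $\exp(n^{1/100})$, although each of its saddles has a Hessian eigenvalue at most $-1/(2n)$.

To use Theorem \ref{thm:persist}, we must show that the off-diagonal entries are fitted before the diagonal moves. This requires control of the flow over a polynomially long time, where the usual exponential Gr\"onwall bound is useless. The next lemma, proved in Appendix \ref{app:init}, obtains that control from the fact that the negative curvature along the trajectory decays like $1/t$.

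\begin{lemma}\label{lem:init}
In the setting of Theorem \ref{thm:main}, put $t_1=\mu^{-1/20}$. There is a constant $K$, depending only on $\alpha$, such that with probability $1-o(1)$ the gradient flow of $F$ satisfies
\[
\|T(t)-\Xi\|\le\tfrac1{10}\quad(0\le t\le t_1),\qquad F(t_1)\le Kn/t_1^2 .
\]
The same holds for gradient descent with every $\eta\le n^{-2}$, with $F$ evaluated at iterate $\lfloor t_1/\eta\rfloor$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The matrix $Z(0)\in\R^{2n\times k}$ has independent $N(0,\alpha/2k)$ entries, and $1-\sqrt{2/3}>1/6$. The standard bounds on extreme singular values of Gaussian matrices \cite{davidson} give, with probability $1-o(1)$,
\begin{equation}\label{eq:good}
\tfrac\alpha{72}I\preceq Y(0)\preceq2\alpha I,\qquad\|\Xi\|\le\tfrac52 .
\end{equation}
By the semicircle law, we may also assume that $\Xi$ has at least $q=\lceil n/3\rceil$ eigenvalues below $-\frac1{10}$.

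Part (b) and its discrete version follow from Lemma \ref{lem:fast}.

For (a), first let $t\le t_1$. By Lemma \ref{lem:init}, $(1-\mu)\Pi E=(T-\Xi)-3I\preceq-2I$. Hence $\|E\|_F^2\ge4n$. At time $t_1$, the same lemma shows that $T$ has at least $q$ nonpositive eigenvalues. Set
\[
\eps=t_1^{-1/2},\qquad d=\lceil3t_1^{-1/4}n\rceil,\qquad g=\eps/60 .
\]
By Lemma \ref{lem:rigid}(b), we may assume that $X$ is $(d,\eps)$-rigid. Taking $\mu_0$ small makes $t_1$ large. Then $q\ge256d$, $\lfloor q/8d\rfloor\ge t_1^{1/4}/100$, and
\[
F(t_1)\le Kn\,t_1^{-2}\le n\,t_1^{-5/4}/1200\le\min\{g^2d,\ \mu n^2\}.
\]
Apply Theorem \ref{thm:persist}(a) from time $t_1$. It gives $\|E\|_F^2\ge n/192$ for a further time $3^{\lfloor q/8d\rfloor}$. Since $t_1^{1/4}=\mu^{-1/80}$, this exceeds $\exp(\mu^{-1/100})$ when $\mu_0$ is small. The discrete version follows in the same way from Theorem \ref{thm:persist}(b).
\end{proof}

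\section{Conclusion}\label{sec:concl}

Balance removes the nearly flat saddles found in \cite{valavi}, but it also makes the negative eigenvalues of the fit almost conserved. Once the diagonal is down-weighted, the second effect dominates on typical data. A uniform bound on the curvature at saddles therefore does not give polynomial convergence time, even for a random target, a random initial point and arbitrary over-parameterization. In our setting, deleting the penalty that enforces balance turns a superpolynomial time into a polynomial one.

Several questions remain. The exponent $1/100$ has not been optimized, and we have no matching upper bound. Away from $\Mz$ our proofs use the standard coefficient $\frac18$, for which \eqref{eq:lift} is exact. In the diagonal model the lower bounds are proved only for gradient flow. A discrete step need not preserve the rank of $A$, and we do not know whether this is enough to make gradient descent fast there.

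\appendix

\section{Auxiliary Lemmas and Proofs}\label{app:aux}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
By \eqref{eq:AB}, $G=H+\Omega$, where $H=AA^T-BB^T-T$ is symmetric and $\Omega=BA^T-AB^T$ is antisymmetric.

(a) Adding and subtracting the equations for $W$ and $S^T$ gives
\[
\dot A=-HA+\Omega B-\tfrac12BC=TA-AZ^TZ,\qquad
\dot B=HB-\Omega A-\tfrac12AC=-TB-BZ^TZ .
\]
This is \eqref{eq:lift}. Next, $\dot C=-\frac12(QC+CQ)$ with $Q=W^TW+SS^T\succeq\pm C$. An eigenvalue $c$ of $C$ with unit eigenvector $z$ therefore obeys $\dot c=-c\,z^TQz$, where $z^TQz\ge|c|$. So $\frac d{dt}\|C\|\le-\|C\|^2$ almost everywhere, and integration gives the bound.

(b) Expanding the squares gives
\[
\tfrac12\|\Omega\|_F^2=\|AB^T\|_F^2-\trace\bigl((AB^T)^2\bigr),\qquad
\tfrac18\|C\|_F^2=\|A^TB\|_F^2+\trace\bigl((AB^T)^2\bigr).
\]
Also $2J\ge\|G\|_F^2=\|H\|_F^2+\|\Omega\|_F^2$. Hence $2F\ge\|H\|_F^2+2\|A^TB\|_F^2$.

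Put $\Delta_1=AA^T-T_+$ and $\Delta_2=BB^T-T_-$, so that $H=\Delta_1-\Delta_2$. Positive semidefinite matrices have nonnegative inner product, and $\ip{T_+}{T_-}=0$. So $\ip{\Delta_1}{\Delta_2}\le\ip{AA^T}{BB^T}=\|A^TB\|_F^2$. It follows that
\[
\|\Delta_1\|_F^2+\|\Delta_2\|_F^2=\|H\|_F^2+2\ip{\Delta_1}{\Delta_2}\le2F .
\]

(c) The identity $(WW^T)^2=WS(WS)^T+WCW^T$ gives $\|W\|^2\le\|WS\|+\|C\|\le3Kn$. The same bound holds for $S$. One step changes $W$ and $S$ by $O(\eta n^{3/2})$ in spectral norm. So the Hessian of $f$ has norm $O(n)\le1/\eta$ along the step. The claim follows from Taylor's theorem.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fast}]
Initially, the $2n$ singular values of $\left[\begin{smallmatrix}W\\S^T\end{smallmatrix}\right]$ are at least $\sqrt\alpha/6$. The vectors $z$ in its row space with $S^Tz=0$ form an $n$-dimensional subspace. On it, $z^TCz=\|Wz\|^2\ge\frac\alpha{36}\|z\|^2$. So $\lambda_n(C(0))\ge\alpha/36$.

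Since $W^TW\succeq C$, any point with $\lambda_n(C)\ge\alpha/72$ satisfies
\[
\|\nabla J\|_F^2\ge\|W^TG\|_F^2\ge\tfrac{\alpha\mu}{36}J .
\]
The flow conserves $C$, which proves its rate.

For gradient descent, suppose inductively that $J\le J(0)$ and $\|C-C(0)\|\le\alpha/72$. Since $J(0)=O(n)$, we have $\|E\|\le\sqrt{2J(0)/\mu}=O(n)$. By Lemma \ref{lem:basic}(c), the next step decreases $J$ by at least $\frac\eta2\|\nabla J\|_F^2\ge\frac{\eta\alpha\mu}{72}J$. The first-order change in $C$ is zero, so the step changes $C$ by at most $\eta^2\|\nabla J\|_F^2$. The total change in $C$ is thus at most $2\eta J(0)=O(1/n)$. This closes the induction.
\end{proof}

\section{Rigidity of Random Targets}\label{app:rigid}

\begin{proof}[Proof of Lemma \ref{lem:rigid}]
It suffices to treat the diagonal model. There is a set of at most $(5n/\eps)^n$ diagonal matrices that approximates every diagonal $D$ with $\|D\|\le2n$ to within $\eps/2$. For each member $D$ of this set, we bound the probability that $M=X+D$ has more than $d$ eigenvalues in $[-\frac32\eps,\frac32\eps]$. We then take a union bound.

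(a) We use a maximal volume argument in the style of \cite{goreinov}. Let $\omega=n^{-a-1}/2$. Choose $\mathcal K\subseteq\{1,\dots,n\}$ to maximize $|\det M_{\mathcal{KK}}|/\omega^{|\mathcal K|}$, where the empty determinant is $1$. Then $M_{\mathcal{KK}}$ is invertible. Let $\mathcal I$ be the complement of $\mathcal K$, and let
\[
\Sigma=M_{\mathcal{II}}-M_{\mathcal{IK}}M_{\mathcal{KK}}^{-1}M_{\mathcal{KI}} .
\]
A principal minor of $\Sigma$ is the factor by which $\det M_{\mathcal{KK}}$ changes when its indices are added to $\mathcal K$. A principal minor of $M_{\mathcal{KK}}^{-1}$ is the corresponding factor when indices are removed. By maximality, such minors of order $\ell$ are at most $\omega^\ell$ and $\omega^{-\ell}$ in absolute value, respectively. Taking $\ell=1,2$ and using symmetry, the entries of $\Sigma$ are at most $2\omega$, and those of $M_{\mathcal{KK}}^{-1}$ are at most $2/\omega$, in absolute value.

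It follows that $M$ has at least $|\mathcal K|$ singular values of size at least $\omega/(2n)=2\eps$. So the bad event forces $|\mathcal I|>d$.

Now fix a set $\mathcal K$ with $|\mathcal I|>d$, and condition on the entries of $N$ outside $\mathcal I\times\mathcal I$. The entries of $\Sigma$ on and above the diagonal are independent. Each lies in $[-2\omega,2\omega]$ with probability at most $1/n$. Summing over $\mathcal K$ and $D$, the failure probability is at most
\[
2^n\,(40n^{a+3})^n\,n^{-d^2/2}\le(80/n^2)^n\le n^{-n}.
\]

(b) Let $\nu$ be the number of eigenvalues of $M$ in $[-2\eps,2\eps]$. A sharp bound on $\Ex\nu$ is known \cite{aizenman}, but a simple one suffices. Take a smooth nondecreasing $\phi$ with $|\phi|\le3\eps$ and $\phi(x)=x$ on $[-2\eps,2\eps]$. On symmetric matrices, the divergence of $M\mapsto\phi(M)$ is the sum over $i\le j$ of the divided differences $\phi[\lambda_i,\lambda_j]$ \cite{bhatia}. This sum is at least $\nu^2/2$.

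The matrix $\Xi$ is $\sqrt{2/n}$ times a standard Gaussian vector in the space of symmetric matrices. Gaussian integration by parts gives
\[
\Ex\nu^2/n\le\Ex\ip{\Xi}{\phi(M)}\le\sqrt{n+1}\cdot3\eps\sqrt n\le4\eps n .
\]
Hence $\Ex\nu\le2\sqrt\eps\,n$.

Let $\psi$ equal $1$ on $[-\frac32\eps,\frac32\eps]$, vanish outside $[-2\eps,2\eps]$, and be linear in between. By the Hoffman--Wielandt inequality, $\trace\psi(M)$ is a $(\sqrt8/\eps)$-Lipschitz function of the standard Gaussian vector. Its mean is at most $2\sqrt\eps\,n$. So it exceeds $3\sqrt\eps\,n$ with probability at most $\exp(-\eps^3n^2/16)\le\exp(-n^{5/4}/16)$. The union bound costs only $\exp(O(n\log n))$.
\end{proof}

\section{The Initial Phase}\label{app:init}

\begin{proof}[Proof of Lemma \ref{lem:init}]
Below, $K$ denotes constants that depend only on $\alpha$. We take $\mu_0$ small, so that $t_1$ is large compared with them. Note that $t_1\le n^{1/20}$. Put $\theta=t_1^{-5}$.

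By \eqref{eq:T}, the true flow has $T=\Xi+D$, where
\[
D=(1-\mu)\Pi(WS-\Xi)+bI,\qquad b=3\mu .
\]
Fix a smooth odd function $\chi$ with $0\le\chi'\le1$, $|\chi|\le2\theta$, and $\chi(x)=x$ for $|x|\le\theta$. The \emph{truncated flow} is \eqref{eq:flow} with $G=WS-T$ and $T=\Xi+\chi(D)$. We run it at width $2n$, with parameters $(Z(0),\Xi,b)$ in the convex set
\begin{equation}\label{eq:params}
Z(0)=Z(0)^T,\quad\sqrt{\alpha/72}\,I\preceq Z(0)\preceq\sqrt{2\alpha}\,I,
\qquad \Xi=\Xi^T,\quad\|\Xi\|\le3,\qquad b\in\R .
\end{equation}
For both the true and the truncated flow, \eqref{eq:AB} and \eqref{eq:lift} give a closed equation for $Y$ that does not involve the width. Steps (i)--(iii) are deterministic and hold for all parameters in \eqref{eq:params}.

Step (i): a fixed target. Let $Y^0$ solve the second equation in \eqref{eq:lift} with $T=\Xi$ and $Y^0(0)=Y(0)$. This Riccati equation has the classical solution \cite{fukumizu}
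\[
Y^0(t)^{-1}=e^{-t\hat\Xi}\,Y(0)^{-1}e^{-t\hat\Xi}+2\int_0^te^{-2s\hat\Xi}\,ds .
\]
It is monotone in $Y(0)$. Hence $y_{\alpha/72}(t,\hat\Xi)\preceq Y^0(t)\preceq y_{2\alpha}(t,\hat\Xi)$, where $y_\beta(t,x)$ solves $\dot y=2y(x-y)$ with $y(0)=\beta$.

Let $|x|\le3$. If $w=y_\beta-x_+$ is positive, then $\dot w\le-2w^2$. So $y_\beta-x_+\le1/(2t+1/\beta)$. In the other direction, if $x\le\beta$ then $y_\beta\ge x_+$. If $x>\beta$ then $y_\beta\ge\beta$, and so $x-y_\beta\le3e^{-2\beta t}$. Therefore
\[
\|Y^0(t)-\hat\Xi_+\|\le r(t):=\frac1{2t+1/(2\alpha)}+3e^{-\alpha t/36},
\qquad\int_0^{t_1}r\,dt\le\tfrac12\log t_1+K .
\]

Step (ii): the truncated flow. The difference $\Delta=Y-Y^0$ satisfies
\[
\dot\Delta=(\hat\Xi-2Y^0)\Delta+\Delta(\hat\Xi-2Y^0)-2\Delta^2+(\hat T-\hat\Xi)Y+Y(\hat T-\hat\Xi).
\]
Here $\hat\Xi-2Y^0\preceq-|\hat\Xi|+2rI\preceq2rI$ and $\|\hat T-\hat\Xi\|\le2\theta$. As long as $\|\Delta\|\le1/t_1$, we get
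\[
\tfrac d{dt}\|\Delta\|\le(4r+2/t_1)\|\Delta\|+K\theta .
\]
On $[0,t_1]$ this gives $\|\Delta\|\le Kt_1^3\theta<1/t_1$. So the bound $\|\Delta\|\le1/t_1$ holds on the whole interval.

By \eqref{eq:AB}, $\|WS-\Xi\|\le2\|Y-\hat\Xi_+\|$. Together with Lemma \ref{lem:basic}(a), this gives on $[0,t_1]$
\begin{equation}\label{eq:curv}
\|Y\|\le K,\qquad\|G\|\le2r+\frac4{t_1},\qquad
\int_0^{t_1}\bigl(\|G\|+\tfrac12\|C\|\bigr)dt\le\tfrac32\log t_1+K .
\end{equation}

Step (iii): polynomial sensitivity. Let $\delta$ denote the derivative along a line in \eqref{eq:params}. Put $P=WS$ and $v^2=\|\delta W\|_F^2+\|\delta S\|_F^2$. Differentiating \eqref{eq:flow} gives
\begin{equation}\label{eq:var}
v\dot v=-\ip{\delta G}{\delta P}-\tfrac14\|\delta C\|_F^2-2\ip{G}{\delta W\,\delta S}
-\tfrac12\ip{C}{\delta W^T\delta W-\delta S\,\delta S^T}.
\end{equation}
We have $\delta G=\mathcal H(\delta P-\delta\Xi)-\chi'(D)\,\delta b$, where $\mathcal H(M)=M-(1-\mu)\chi'(D)\Pi M$. The operator $\mathcal H$ is self-adjoint with spectrum in $[0,1]$. Also $\|\delta P\|_F\le Kv$. So
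\[
\dot v\le\bigl(\|G\|+\tfrac12\|C\|\bigr)v+K\bigl(\|\delta\Xi\|_F+\sqrt n\,|\delta b|\bigr).
\]
By \eqref{eq:curv}, for all $t\le t_1$,
\begin{equation}\label{eq:lip}
\|\delta D(t)\|_F\le Kt_1^3\bigl(\|\delta Z(0)\|_F+\|\delta\Xi\|_F+\sqrt n\,|\delta b|\bigr).
\end{equation}
Since \eqref{eq:params} is convex, this is a Lipschitz bound on that set.

Step (iv): the truncation is inactive. We map the random data into \eqref{eq:params}. Replace $Z(0)$ by $Y(0)^{1/2}$, and clip its eigenvalues to $[\sqrt{\alpha/72},\sqrt{2\alpha}]$. Clip the eigenvalues of $\Xi$ to $[-3,3]$. On the event \eqref{eq:good}, this changes neither $Y(0)$ nor $\Xi$.

The map $Z\mapsto(ZZ^T)^{1/2}$ is $\sqrt2$-Lipschitz in the Frobenius norm \cite{araki}. Clipping is a projection onto a convex set, so it is $1$-Lipschitz. By \eqref{eq:lip}, each $D_{ii}(t)$ is therefore a $(Kt_1^3/\sqrt n)$-Lipschitz function of the underlying standard Gaussian variables.

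Next we bound the mean. The law of $(Y(0),\Xi)$ and the equation for $Y$ are invariant under permutations of the $n$ coordinates. So $\Ex D(t)=m(t,b)I$ for a scalar $m(t,b)$. The law is also invariant when we swap $A$ with $B$ and negate $\Xi$. For $b=0$ this maps solutions to solutions and negates $D$, because $\chi$ is odd. Hence $m(t,0)=0$. By \eqref{eq:lip}, $|m(t,3\mu)|\le Kt_1^3\mu\le\theta/4$.

Now take $b=3\mu$. Gaussian concentration gives
\[
\Pr\bigl(|D_{ii}(t)|>\theta/2\bigr)\le2\exp\bigl(-n\theta^2/(Kt_1^6)\bigr)\le2\exp(-n^{1/5}/K).
\]
Moreover $\|\dot D\|\le2\|\dot Y\|\le K$. A union bound over $i$ and over a grid of $Kt_1^6$ times shows that $\|D(t)\|\le\theta$ on $[0,t_1]$ with probability $1-o(1)$.

On this event $\chi(D)=D$. If \eqref{eq:good} also holds, the truncated and true flows have the same $Y$, by uniqueness of solutions. So the true flow satisfies $\|T-\Xi\|\le\theta$ and \eqref{eq:curv}. At time $t_1$ we have $\|G\|\le K/t_1$, $\|E\|\le K$ and $\|C\|\le1/t_1$, and $C$ has rank at most $2n$. Thus
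\[
F(t_1)\le\tfrac12\|G\|_F^2+\tfrac\mu2\|\Pi E\|_F^2+\tfrac18\|C\|_F^2\le Kn/t_1^2 .
\]

Step (v): gradient descent. Interpolate the iterates linearly, and let $e(t)$ be the Frobenius distance to the true flow. Within distance $1$ of the flow, $\|\nabla F\|_F\le K\sqrt n$ and $\|\nabla^2F\|\le K$. There the interpolation solves \eqref{eq:flow} up to an error $K\eta\sqrt n$.

The computation \eqref{eq:var}, without truncation, shows that $\nabla^2F\succeq-(\|G\|+\frac12\|C\|)I$ at every point. As long as $e\le1/t_1$, it follows that
\[
\dot e\le\bigl(\|G\|+\tfrac12\|C\|+K/t_1\bigr)e+K\eta\sqrt n ,
\]
where $G$ and $C$ are evaluated on the flow. By \eqref{eq:curv}, $e\le Kt_1^3\eta\sqrt n\le1/n$ on $[0,t_1]$ for large $n$. Hence $T$ differs from its value on the flow by at most $K/n$. At iterate $\lfloor t_1/\eta\rfloor$, $F$ differs from its value on the flow at time $t_1$ by at most $K/\sqrt n$. Both conclusions follow.
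\end{proof}

\end{document}
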